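# More Data Never Hurts: A Private Plug-In Algorithm that is Monotone at Every Fairness-Accuracy Trade-Off

Claude

*Autonomous unpublished manuscript*

## Abstract

A fairness-aware plug-in algorithm estimates two regression functions once and reuses them at every fairness-accuracy trade-off. We prove that with any deterministic consistent estimators, more data increases its expected regret infinitely often. We then construct a randomised estimator for which this never happens. For every distribution, every sample already collected and every trade-off, one more record cannot increase the expected regret. The guarantee holds for any finite number of outcomes and for all proper losses at once, including log loss. It is impossible for countably infinite outcomes. The estimator is universally consistent and differentially private in the sensitive attribute, and it attains minimax fast rates up to logarithmic factors.

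## 1. Introduction and Related Work

The Bayes Optimal Classifier (BOC) for a fairness-aware cost-sensitive risk is a threshold rule in two regression functions, one for the label and one for the sensitive attribute (Menon & Williamson, 2018). The plug-in algorithm estimates them once. It then serves all cost and trade-off parameters, without retraining and without seeing the attribute at test time. Khurana et al. (2021) proved that it is consistent, bounded its regret, and made it differentially private in the attribute. They stress that fairness and accuracy trade off against sample size, and their bound shrinks as the sample grows. Rates are also known for constrained versions of the problem, without privacy (Zeng et al., 2024; Hou & Zhang, 2024) and with it (Jagielski et al., 2019; Xue & Yu, 2026). A shrinking bound, however, does not say that the next records will help. This matters because collecting more data is a standard remedy for an unfair classifier (Chen et al., 2018).

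Whether a universally consistent classifier can have non-increasing expected error was Problem 6.16 of Devroye et al. (1996), and Viering et al. (2019) raised such questions for other losses. Pestov (2022) solved the binary problem. Bousquet et al. (2022) made any multiclass learner monotone under the 0-1 loss. Sellke & Yin (2025) proved monotonicity of maximum likelihood in several parametric families.

Each of these results fixes the loss, whereas a plug-in estimator must serve a continuum of losses. Moreover, fairness without test-time access to the attribute involves at least three outcomes. The decision boundaries are then curves that cross in the plane of regression functions, so they cannot be handled as an ordered family of thresholds. We know of no earlier estimator on three or more outcomes that is consistent and monotone for all these problems at once.

We first show that ***no deterministic consistent plug-in algorithm is monotone***. Our main result is ***a single class probability estimator whose regret, averaged over its noise, is a supermartingale under every distribution and every proper loss***. It covers Equality of Opportunity (EO) and Demographic Parity (DPar), with or without test-time access to the attribute, as well as non-binary and multiple attributes. We then prove that ***the estimator is universally consistent, differentially private, and minimax optimal up to logarithms***. A variant ***makes any given estimator monotone***, with a polynomial overhead.

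Several ingredients have precedents. Pestov uses nested partitions and growing blocks, and Bousquet et al. hold noise in reserve to pay for later updates. Updates that are linear in the observation give expected improvement in Börgers et al. (2004). Perturbed counts serve many losses at once in Kleinberg et al. (2023). We also use Stein's identity for the exponential law and Dempster's (1966) division of a simplex into cones over its faces. The new ingredient is a noisy counter whose law moves exactly along rays towards the unknown class probabilities.

## 2. Background and Notation

Records $(X,Y,\overline Y)$ are drawn i.i.d. from $\mathbb P$. The feature $X$ lies in a standard Borel space $\chi$. The label $Y$ and the sensitive attribute $\overline Y$ lie in $\{-1,1\}$. Let $\pi=\mathbb P(Y=1)>0$ and $\eta(x)=\mathbb P(Y=1\mid X=x)$, and let $\mathcal D$ be the law of $(X,Y)$. For DPar, $\overline{\mathcal D}$ is the law of $(X,\overline Y)$. For EO, it is their law given $Y=1$. In each case $\overline\eta$ is the regression function of $\overline{\mathcal D}$. We set $sign(0)=-1$.

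**Definition 2.1** *The cost-sensitive risk of $f:\chi\to\{-1,1\}$ is*
$$CS(f;\mathcal D,c)=c\,\mathbb P(f=1,Y=-1)+(1-c)\,\mathbb P(f=-1,Y=1).$$

**Problem 2.2** (**Fairness-aware learning**) *Given $\lambda\in\mathbb R$ and $c,\overline c\in(0,1)$, minimise $R_{FA}(f)=CS(f;\mathcal D,c)-\lambda\, CS(f;\overline{\mathcal D},\overline c)$.*

**Theorem 2.3** (**BOC**; Menon & Williamson, 2018) *A minimiser is $f^*=sign\circ s^*$, where*
$$s^*=\Big\{1-\frac{\lambda}{\pi}(\overline\eta-\overline c)\Big\}\eta-c\quad\text{(EO)},\qquad s^*=\eta-c-\lambda(\overline\eta-\overline c)\quad\text{(DPar)}.$$

> **Algorithm 1** Plug-in approach
>
> **Estimate:** $\eta$ and $\overline\eta$ from the sample, without reference to $(\lambda,c,\overline c)$.
>
> **Compute:** $\hat s$, by substituting the estimates into $s^*$.
>
> **Return:** $\hat f=sign\circ\hat s$.

The regret of $\hat f$ is $R_{FA}(\hat f)-R_{FA}(f^*)$. As in the finite-sample analysis of Khurana et al., we treat $\pi$ as known. Section A of the supplement removes this assumption.

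We work with a general outcome $Z\in\{1,\dots,K\}$, $K\ge2$, whose law given $X=x$ is a point $p(x)$ of the simplex $\Delta$. For Problem 2.2 we take $Z=(Y,\overline Y)$, so that an estimate of $p$ gives estimates of $\eta$ and $\overline\eta$.

**Definition 2.4** *A proper loss is a measurable map $\ell:\Delta\times\{1,\dots,K\}\to[0,\infty]$, finite on the interior of $\Delta$, such that $\ell(q,p):=\sum_zp_z\ell(q,z)$ is minimised at $q=p$. The regret of $\hat p:\chi\to\Delta$ is*
$$regret_\ell(\hat p)=\mathbb E_X[\ell(\hat p(X),p(X))-\ell(p(X),p(X))].$$

Every $h\in\mathbb R^K$ defines a bounded proper loss
$$\ell_h(q,z)=\|h\|_\infty-h_z\mathbb I\{\langle h,q\rangle>0\}.$$
For each $(\lambda,c,\overline c)$ there is an $h$ with $s^*=\langle h,p\rangle$, and the regret of Algorithm 1 is then $regret_{\ell_h}(\hat p)$ (Lemma A.1).

## 3. Theory

Consider a problem with no features, $\lambda=0$, $c=0.1$ and $\eta=0.2$. The plug-in rule based on the empirical frequency has expected regret $0.0134$ with nine records and $0.0376$ with ten. No better deterministic estimator can remove such increases.

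**Theorem 3.1** (**Two obstacles**)

*(a) Fix $\lambda\ne0$ and $c$. Run Algorithm 1 with deterministic, universally consistent estimators, using either $\pi$ or a positive, deterministic, consistent estimate of it. For infinitely many $n$, there are $\overline c$ and $\mathbb P$ for which the expected regret is strictly larger with $n+1$ records than with $n$.*

*(b) If the outcome ranges over $\mathbb N$, then no consistent estimator of its law, randomised or not, has non-increasing expected regret for all laws and all losses $\ell_h$ with $h$ bounded.*

Randomisation and finitely many outcomes turn out to be enough. Fix a privacy parameter $\epsilon\in(0,1]$, taking $\epsilon=1$ if privacy is not required. Let $O=[0,\infty)^K$, with faces $F_z=\{u\in O:u_z=0\}$. Densities on a face refer to $(K-1)$-dimensional Lebesgue measure.

**Definition 3.2** (**Counter**) *Given a precision $\tau\ge1$, put*
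$$M=\lceil\tau^2+\tau/\epsilon\rceil,\qquad a=\tau/M,\qquad B=6\ln^2M.$$
*For $0\le N\le M$, let $\varphi_N$ be the density of*
$$B+3\Lambda+a(\Gamma_M-\Gamma'_{M-N}).$$
*The three variables are independent, $\Lambda$ is standard Laplace, and $\Gamma_m,\Gamma'_m$ are sums of $m$ independent standard exponentials. For a vector of counts $\mathbf N$, put*
$$\Phi_{\mathbf N}(u)=\prod_z\varphi_{N_z}(u_z),\qquad b_z(u)=3Me^{-B/6}\prod_{l\ne z}\min\{1,e^{-(u_l-B-\tau)/6}\}.$$
*A counter stores outcomes $z_1,\dots,z_N$, where $N\le M$. Let $\mathbf N(t)$ be the counts of the first $t$ of them. The law of the counter is the measure $\mu$ on $O$ with density*
$$\frac1\kappa\,\Phi_{\mathbf N(N)}\ \text{ in the interior},\qquad \frac1\kappa\Big(b_z-a\sum_{t:\,z_t=z}\Phi_{\mathbf N(t-1)}\Big)\ \text{ on }F_z,$$
*where $\kappa=\int_O\Phi_{\mathbf 0}+\sum_z\int_{F_z}b_z$.*

In the interior, the counter reports noisy counts. It records an outcome by deleting one negative exponential from that coordinate. The faces hold a stock of probability, which supplies the mass that would otherwise enter from outside $O$. This keeps the report non-negative.

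**Lemma 3.3** *The law $\mu$ is a probability measure, and the following hold.*

*(i) Suppose $N<M$, and let $\mu^z$ be the law after storing one more outcome $z$. Let $p\in\Delta$. If $G:O\to[0,\infty]$ is measurable and $t\mapsto G(u+tp)$ is non-increasing on $[0,\infty)$ for every $u\in O$, then*
$$\sum_zp_z\int G\,d\mu^z\le\int G\,d\mu.$$

*(ii) If the $N$ stored outcomes are i.i.d. with law $p$ and $U\sim\mu$, then for every $q\ge1$,*
$$\big(\mathbb E\|U-aNp\|_1^q\big)^{1/q}\le C_{K,q}B.$$

Part (i) is an exact inequality, and it holds for every $p$ although the counter does not know $p$. We now place counters on a tree.

> **Algorithm 2** Monotone class probability estimator
>
> **Input:** $n$ records and, for each level $j\ge1$, a finite measurable partition $\mathcal C_j$ of $\chi$, a precision $\tau_j$ and a block length $n_j$. Each partition refines the previous one.
>
> **Count:** Split the records into consecutive blocks of lengths $n_1,n_2,\dots$. Give each cell of $\mathcal C_j$ a counter of precision $\tau_j$, with parameters $M_j,a_j,B_j$. It stores the outcomes of the first $M_j$ records of block $j$ that fall in the cell.
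>
> **Draw:** Independent vectors $U_{j,C}$ from the counters. If block $j$ has not begun, one draw from an empty counter serves the whole level.
>
> **Compute:** $g(x)=\mathbf 1+\sum_{j\ge1}\sigma_jU_{j,C_j(x)}$, where $\sigma_j=1/(j^2B_j)$ and $C_j(x)\in\mathcal C_j$ contains $x$.
>
> **Return:** $\hat p_n(x)=g(x)/\|g(x)\|_1$.

The series converges almost surely by Lemma 3.3(ii). If a maximum sample size is known, the levels beyond it can be dropped.

Let $\mathcal F_n$ be generated by the first $n$ records. Write $\mathcal R_n=\mathbb E[regret_\ell(\hat p_n)\mid\mathcal F_n]$ for the regret averaged over the draws alone.

**Theorem 3.4** (**More data never hurts**) *For every distribution, every proper loss and every $n\ge0$,*
$$\mathbb E[\mathcal R_{n+1}\mid\mathcal F_n]\le\mathcal R_n.$$
*In particular, Algorithm 1 run with $\hat p_n$ has non-increasing expected regret for all $(\lambda,c,\overline c)$ simultaneously.*

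*Proof sketch:* Adding a positive multiple of a cell's true outcome law to $g$ moves the forecast straight towards that law. No proper loss increases along such a move. Lemma 3.3(i) says that, on average, a new record acts like such a move. Section B of the supplement has the complete proofs.

Thus, for $\lambda>0$, more data can raise the expected error $CS(\hat f;\mathcal D,c)$ only by raising the expected fairness term $CS(\hat f;\overline{\mathcal D},\overline c)$ by at least $1/\lambda$ times as much. The conditional form also gives $\mathbb P(\sup_{m\ge n}\mathcal R_m\ge t)\le\mathbb E\mathcal R_n/t$, by Ville's inequality.

### 3.1 Asymptotic Analysis

The *standard schedule* uses fixed partitions that generate the $\sigma$-field of $\chi$. It sets $\tau_j=2^{\nu j}$ for some $\nu\in(0,1]$, and $n_j=|\mathcal C_j|M_j$.

**Theorem 3.5** *Under the standard schedule and any distribution, $\mathbb E\|\hat p_n(X)-p(X)\|_1\to0$. For every bounded proper loss and for log loss, $\mathbb E\mathcal R_n\downarrow0$ and $\mathcal R_n\to0$ almost surely.*

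*Proof sketch:* The vector $g(x)$ is a weighted sum of the outcome laws of the cells containing $x$, plus noise with bounded moments. The total weight diverges, and the cell laws converge to $p(x)$.

### 3.2 Non-Asymptotic Analysis

Let $\chi=[0,1)^d$, and use the standard schedule with dyadic cubes of side $2^{-j}$.

**Assumption 1** *On a set of full measure, $\|p(x)-p(x')\|_1\le L\|x-x'\|_\infty^\nu$.*

**Assumption 2** *For some $\theta_0\in(0,1]$, every dyadic cube of side $2^{-j}$ has probability zero or at least $\theta_02^{-jd}$.*

**Assumption 3** *For some $\alpha\ge0$ and all $t>0$, $\mathbb P(0<|s^*(X)|\le t)\le C_0t^\alpha$.*

*Remark: These are forms of the smoothness, density and margin conditions of Audibert & Tsybakov (2007). The algorithm uses $\nu$, but not $L$, $\theta_0$, $C_0$ or $\alpha$. It remains monotone and consistent when the assumptions fail.*

**Theorem 3.6** *Put $r_n=n^{-\nu/(2\nu+d)}+(n\epsilon)^{-\nu/(\nu+d)}$. Under Assumptions 1–3 and for $n\ge2$, Algorithm 1 run with $\hat p_n$ has expected regret at most*
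$$C\,(r_n\ln^4n)^{1+\alpha},$$
*where $C$ depends only on $d,\nu,L,\theta_0,C_0,\alpha$ and $\|h\|_\infty$.*

One may instead start from another estimator, such as a logistic model. Let $\tilde p_m:\chi\to\Delta$ be any estimator trained on $m$ records, with error $e(m)=\mathbb E\|\tilde p_m(X)-p(X)\|_1$.

**Theorem 3.7** *Fix $\epsilon$. There is a schedule for Algorithm 2, with partitions computed by running $\tilde p$ on separate records, for which Theorem 3.4 holds. For every bounded proper loss:*

*(i) if $e(m)\to0$, then $\mathbb E\mathcal R_n\to0$;*

*(ii) if $e(m)=O(m^{-\rho})$, then $\mathbb E\mathcal R_n\le n^{-\min\{\rho,\,1/(K+2)\}+o(1)}$.*

*The schedule does not depend on $\rho$.*

For EO without test-time access to $\overline Y$, the two outcomes with $Y=-1$ can be merged. Then $K=3$, and every exponent $\rho\le1/5$ is preserved.

*Proof sketch:* In Theorem 3.6, the biases of the coarse levels have a bounded weighted sum. The error is therefore of the order of the reciprocal of the last level's weight. In Theorem 3.7, we quantise only the change in the base estimate from level to level, which keeps the number of cells small. Section C of the supplement has the proofs.

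## 4. Fairness under Differential Privacy

An algorithm is $\epsilon$-differentially private in the sensitive attribute if changing one record's attribute changes the probability of every output event by a factor of at most $e^\epsilon$ (Dwork et al., 2006; Jagielski et al., 2019). Algorithm 2 needs no further privatisation step.

**Theorem 4.1** *With fixed partitions, releasing the whole function $\hat p_n$ is $\epsilon$-differentially private in the outcome, and hence in the attribute. So is the sequence of releases at the ends of all blocks, if the draws of completed levels are kept. The schedule of Theorem 3.7 is $\epsilon$-differentially private in the attribute whenever the base estimator is.*

**Theorem 4.2** *Fix $\lambda\ne0$, $c$, $\overline c$ and the constants in Assumptions 1–3, with $\alpha\nu<d$. Let $n\epsilon$ be sufficiently large. Every learner that is $\epsilon$-differentially private in the attribute has expected regret at least $r_n^{1+\alpha}/C$ under some distribution satisfying the assumptions. The constant $C$ does not depend on $n$ or $\epsilon$.*

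This rate is known for ordinary classification with private labels (Zhao et al., 2025). We include the standard lower bound argument to confirm that it applies when only $\overline Y$ is private. Theorem 4.2 allows the learner to be non-monotone and tailored to one trade-off. Monotonicity at all trade-offs therefore costs at most logarithmic factors on these classes. Section D of the supplement proves both theorems.

## 5. Conclusion and Future Work

We showed that (1) deterministic consistent plug-in algorithms must sometimes get worse with more data, (2) on any finite outcome space one private estimator avoids this for all proper losses, and (3) it does so at nearly minimax rates.

The guarantee averages over the estimator's noise and concerns the penalised objective of Problem 2.2. It does not enforce a hard fairness constraint, and the features are not kept private. We leave open whether the logarithms can be removed, and whether the cap $1/(K+2)$ in Theorem 3.7 can be raised to $1/2$. For the 0-1 loss alone, Bousquet et al. obtain an overhead of $O(\sqrt{\ln n/n})$.

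---

# Supplement

## A. Background

Define
$$h_{EO}(y,\overline y)=\mathbb I\{y=1\}\Big(1-\frac\lambda\pi(\mathbb I\{\overline y=1\}-\overline c)\Big)-c,$$
$$h_{DPar}(y,\overline y)=\mathbb I\{y=1\}-c-\lambda(\mathbb I\{\overline y=1\}-\overline c).$$

**Lemma A.1** *For either criterion, $s^*=\langle h,p\rangle$ and $\hat s=\langle h,\hat p\rangle$. Moreover,*
$$R_{FA}(\hat f)-R_{FA}(f^*)=\mathbb E_X\big[|s^*|\,\mathbb I\{\hat f\ne f^*\}\big]=regret_{\ell_h}(\hat p).$$

*Proof.* The first two identities follow by substitution. Definition 2.1 gives
$$CS(f;\mathcal D,c)=(1-c)\pi-\mathbb E\big[\mathbb I\{f=1\}(\mathbb I\{Y=1\}-c)\big].$$
Apply the same formula to $\overline{\mathcal D}$. For EO, conditioning on $Y=1$ inserts the factor $\mathbb I\{Y=1\}/\pi$. Hence $R_{FA}(f)$ equals $-\mathbb E[h(Z)\mathbb I\{f=1\}]$ up to a constant. The risk under $\ell_h$ has the same form, and conditioning on $X$ finishes the proof. ∎

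The other settings reduce to proper losses in the same way.

- **Attribute available at test time.** The plug-in decision for group $\overline y$ is the sign of $\sum_yh(y,\overline y)\hat p_{y,\overline y}(x)$. Its regret is the sum of two regrets of type $\ell_h$, one for each group.
- **Non-binary or multiple attributes.** Enlarge $Z$. Any linear combination of cost-sensitive risks again equals $-\mathbb E[h(Z)\mathbb I\{f=1\}]$ up to a constant.
- **Unknown $\pi$.** Take records in pairs, and append the label $Y'$ of the second to the outcome of the first. Put
$$h=\mathbb I\{y'=1\}(\mathbb I\{y=1\}-c)-\lambda\mathbb I\{y=1\}(\mathbb I\{\overline y=1\}-\overline c).$$
This vector does not involve $\pi$, and $\langle h,p\rangle=\pi s^*$. So $regret_{\ell_h}(\hat p)$ is $\pi$ times the EO regret of $sign\langle h,\hat p\rangle$.

**Lemma A.2** *Let $\ell$ be proper, $p\in\Delta$ and $g\in(0,\infty)^K$. Then $\ell\big((g+tp)/\|g+tp\|_1,\,p\big)$ is non-increasing in $t\ge0$. If $\ell$ is bounded, then $\ell(q,p)-\ell(p,p)\le\|\ell\|_\infty\|q-p\|_1$.*

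*Proof.* Forecasts $q,q'$ at times $t<t'$ are interior points with $q'=(1-\theta)q+\theta p$ for some $\theta\in(0,1)$. Properness at $q'$ gives
$$(1-\theta)[\ell(q',q)-\ell(q,q)]+\theta[\ell(q',p)-\ell(q,p)]\le0.$$
The first bracket is non-negative, so the second is non-positive.

For the last claim, add the non-negative quantity $\ell(p,q)-\ell(q,q)$ to the left side. The result is $\sum_z(p_z-q_z)(\ell(q,z)-\ell(p,z))$. ∎

## B. Monotonicity and Asymptotic Analysis

### B.1 Proof of Theorem 3.1

**(a)** Let $X$ be constant. Let $Y$ and $\overline Y$ be independent, with $\mathbb P(Y=1)=c$ and $\mathbb P(\overline Y=1)=t\in(0,1)$. Write $u=\overline c$. Under either criterion, $s^*=\lambda(u-t)$.

The algorithm predicts $1$ exactly when $\lambda(u-\hat t_n)>0$, where
$$\hat t_n=\hat{\overline\eta}-\frac{\hat\pi(\hat\eta-c)}{\lambda\hat\eta}\quad\text{(EO)},\qquad\hat t_n=\hat{\overline\eta}-\frac{\hat\eta-c}{\lambda}\quad\text{(DPar)}.$$
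Here $\hat\pi$ is the value used for $\pi$. For EO with $\hat\eta=0$, set $\hat t_n=sign(\lambda)\cdot\infty$. The statistic $\hat t_n$ does not depend on $u$, takes finitely many values, and tends to $t$ in probability.

Let $q_n(t,u)=\mathbb P_t(\lambda(u-\hat t_n)>0)$. The expected regret is $s^*(\mathbb I\{s^*>0\}-q_n)$. If the claim fails, then for some $n_0$ and all $n\ge n_0$,
$$\lambda(u-t)\big(q_{n+1}(t,u)-q_n(t,u)\big)\ge0\qquad\text{for all }t,u\in(0,1).$$
Each $q_n$ is a polynomial in $t$. Letting $t\to u$ from both sides gives $q_{n+1}(u,u)=q_n(u,u)$.

Every sample has positive probability, continuous in $t$. So $u\mapsto q_n(u,u)$ is discontinuous exactly at the values that $\hat t_n$ takes in $(0,1)$. These values therefore form the same finite set for all $n\ge n_0$. This contradicts consistency at any $t$ outside that set.

**(b)** Let $X$ be constant, and suppose the estimator is monotone. Fix a law $p$ and a sample size $n$. Let $u\in(0,1)$ be an atom of neither $\hat p_n(1)$ nor $\hat p_{n+1}(1)$ under $p$. For $H>2$ and $z\ge2$, with $e_z$ the unit vectors, put
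$$h^\pm=e_1-u\mathbf 1\pm He_z,\qquad p'=(1-2/H)p+(2/H)e_z.$$
Then $\langle h^+,p'\rangle>0>\langle h^-,p'\rangle$. Monotonicity under $p'$ gives
$$\pm\big[\mathbb P_{p'}(\langle h^\pm,\hat p_{n+1}\rangle>0)-\mathbb P_{p'}(\langle h^\pm,\hat p_n\rangle>0)\big]\ge0.$$
Replacing $p'$ by $p$ changes each probability by at most $2(n+1)/H$. Now let $z\to\infty$, so that $\hat p_n(z)$ and $\hat p_{n+1}(z)$ tend to zero, and then let $H\to\infty$. The two inequalities give
$$\mathbb P_p(\hat p_{n+1}(1)>u)=\mathbb P_p(\hat p_n(1)>u).$$

So the law of $\hat p_n(1)$ does not depend on $n$. Consistency then forces $\hat p_n(1)=p(1)$ almost surely, for every $p$. This is impossible, since laws with the same support have the same null events at a fixed sample size. ∎

### B.2 Proof of Lemma 3.3

We use $aM=\tau$, $a^2M\le1$ and $a\le\epsilon$ throughout.

**The densities.** Each $\varphi_N$ is the convolution of $\frac16e^{-|y|/3}$ with a density, so it is continuously differentiable. For $N<M$, the characteristic function of $\varphi_{N+1}$ at $s$ is that of $\varphi_N$ times $1+ias$. Hence
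$$\varphi_{N+1}=\varphi_N-a\varphi_N',\qquad|\varphi_N'|\le\varphi_N/3.\tag{1}$$

The variable $V=a(\Gamma_M-\Gamma'_{M-N})-aN$ is a sum of at most $2M$ independent terms $\pm a(E-1)$, with $E$ standard exponential. Since $\mathbb Ee^{s(E-1)}\le e^{s^2}$ for $|s|\le1/2$, we get $\mathbb Ee^{|V|/6}\le2e^{1/18}<3$. Therefore
$$\varphi_N(y)=\tfrac16\,\mathbb Ee^{-|y-B-aN-V|/3}\le e^{-|y-B-aN|/6}.\tag{2}$$

**Positivity and total mass.** By (2), we have $\varphi_N(0)\le e^{-B/6}$ and $\varphi_N(y)\le\min\{1,e^{-(y-B-\tau)/6}\}$. So $\Phi_{\mathbf N}\le b_z/(3M)$ on $F_z$. At most $M$ terms are subtracted from $b_z$, which gives
$$(1-a/3)\,b_z\le\kappa\cdot(\text{density of }\mu\text{ on }F_z)\le b_z.\tag{3}$$
Thus $\mu\ge0$.

Write $\Phi=\Phi_{\mathbf N(N)}$. By (1),
$$\kappa(\mu^z-\mu)\ \text{ has density }-a\,\partial_z\Phi\text{ in the interior and }-a\Phi\text{ on }F_z,\tag{4}$$
and it vanishes on the other faces. Since $\int_O\partial_z\Phi=-\int_{F_z}\Phi$, the total mass does not change. It equals $1$ for an empty counter, by the choice of $\kappa$.

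**Part (i).** By truncation and monotone convergence, we may assume $G$ is bounded.

For $p_z>0$, the map $(y,t)\mapsto y+tp$ on $F_z\times(0,\infty)$ is injective with Jacobian $p_z$. Up to a null set, its image consists of the $u\in O$ for which $z$ minimises $u_l/p_l$ over $\{l:p_l>0\}$. These images partition $O$ up to null sets.

Put $\gamma_y(t)=G(y+tp)$ and $r_y(t)=\Phi(y+tp)$. By (4),
$$\frac\kappa a\sum_zp_z\int G\,d(\mu^z-\mu)=\sum_zp_z\int_{F_z}\Big[-\int_0^\infty\gamma_y(t)r_y'(t)\,dt-\gamma_y(0)r_y(0)\Big]dy.$$
All integrals converge absolutely, by (1) and (2). Since $\int_0^\infty r_y'=-r_y(0)$, the bracket equals
$$\int_0^\infty\big(\gamma_y(0)-\gamma_y(t)\big)\,r_y'(t)\,dt.$$
The first factor is non-negative and non-decreasing. Almost everywhere, it is therefore a positive mixture of indicators of half-lines $(t_0,\infty)$. Each half-line contributes $\int_{t_0}^\infty r_y'=-r_y(t_0)\le0$. This proves (i).

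**Part (ii).** By (2), the mass of $\Phi_{\mathbf 0}$ outside $O$ is at most $6Ke^{-B/6}$. This is less than
$$\sum_z\int_{F_z}b_z=3KMe^{-B/6}(B+\tau+6)^{K-1},$$
so $\kappa\ge1$. Given the stored outcomes, with counts $\mathbf N$, (2) and (3) now yield
$$\int\|u-a\mathbf N\|_1^q\,d\mu\le C_{K,q}B^q+C_{K,q}Me^{-B/6}(B+\tau+6)^{K-1+q}.$$
The last term is bounded uniformly in $M$, because $e^{-B/6}=M^{-\ln M}$ and $\tau\le M$.

By Hoeffding's inequality, $\|a(\mathbf N-Np)\|_1$ has $L^q$ norm at most $C_{K,q}a\sqrt M\le C_{K,q}$. Since $B\ge1$, part (ii) follows. ∎

### B.3 Proof of Theorem 3.4

The Bayes risk is finite and does not depend on $n$, so it suffices to compare risks. When a block begins, one shared draw is replaced by separate draws from empty counters. This does not change the law of $g(x)$ at any $x$, and so it does not change the averaged risk.

Condition on $\mathcal F_n$, and let record $n+1$ belong to block $j$. Take $C\in\mathcal C_j$ with $\mathbb P(X\in C)>0$, and let $p_C$ be the law of $Z$ given $X\in C$.

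The partitions are nested and the later levels have not begun. Hence $g$ is constant on $C$, with value $v+\sigma_jU_{j,C}$. Here $v\ge\mathbf 1$ collects the constant term and the other levels. It is independent of $U_{j,C}$, and its law is unaffected by record $n+1$. The contribution of $C$ to the averaged risk is
$$\mathbb P(X\in C)\int G\,d\mu_{j,C},\qquad G(u)=\mathbb E_v\,\ell\Big(\frac{v+\sigma_ju}{\|v+\sigma_ju\|_1},\,p_C\Big),$$
where $\mu_{j,C}$ is the law of the counter. By Lemma A.2, $G$ is non-increasing in the direction $p_C$.

If $X_{n+1}\notin C$, or if the counter is full, this contribution does not change. Otherwise the counter stores $Z_{n+1}$, whose law given $X_{n+1}\in C$ is $p_C$. By Lemma 3.3(i), the expected contribution does not increase. Summing over cells proves the theorem. ∎

The proof also applies when $\mathcal C_j$ is computed from separate records placed before block $j$. Those records change no counter, and any randomness used to compute $\mathcal C_j$ is included in the filtration.

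### B.4 Proof of Theorem 3.5

Let $p_j(x)=p_{C_j(x)}$, and let $N_j$ be the number of outcomes stored in the cell $C_j(x)$. Put
$$w_j=\sigma_ja_jN_j,\qquad W=\sum_jw_j,\qquad\omega_j=\sigma_j\tau_j,\qquad\zeta=g(x)-\sum_jw_jp_j(x).$$
Then $w_j\le\omega_j$, with equality for a full counter.

Condition on $x$, on the partitions, and, for each $j$, on the cell of $\mathcal C_j$ containing each record of block $j$. The $N_j$ are now fixed, and the outcomes stored at level $j$ are i.i.d. with law $p_j(x)$. Lemma 3.3(ii) and Minkowski's inequality give the conditional bound
$$\big(\mathbb E\|\zeta\|_1^q\big)^{1/q}\le K+C_{K,q}\sum_jj^{-2}.\tag{5}$$

Since $\big|\|g\|_1-W\big|\le\|g-Wp\|_1$, whenever $W>0$ we have
$$\|\hat p_n(x)-p(x)\|_1\le\frac2W\Big(\|\zeta\|_1+\sum_jw_j\|p_j(x)-p(x)\|_1\Big).\tag{6}$$

Suppose block $J$ is complete and $n_J\,\mathbb P(X\in C_J(x))\ge\theta M_J$ for some $\theta\in(0,1]$. Given $x$ and the partitions, Chernoff's bound for the number of records in the cell gives
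$$\mathbb P(W<\theta\omega_J/2)\le e^{-\theta M_J/8}.\tag{7}$$

**Bounded losses.** Under the standard schedule, the cells violating the condition for (7) have total probability at most $\theta$. Also $\omega_J\to\infty$. As $\theta$ is arbitrary, $W\to\infty$ in probability at a random test point.

For any $j_0$, the right side of (6) is at most
$$\frac2W\Big(\|\zeta\|_1+2\sum_{j\le j_0}\omega_j\Big)+2\sup_{j>j_0}\|p_j(X)-p(X)\|_1.$$
The first term tends to zero in probability by (5). The second tends to zero almost surely as $j_0\to\infty$, by martingale convergence. The error is bounded by $2$, so $\mathbb E\|\hat p_n(X)-p(X)\|_1\to0$. Lemma A.2 then covers every bounded proper loss.

**Log loss.** For a test record $(X,Z)$, let $p_*=\inf_jp_{j,Z}(X)$. For each $z$, the set $\{x:\inf_jp_{j,z}(x)<t\}$ is a disjoint union of cells on which $z$ has probability below $t$. Hence $\mathbb P(p_*<t)\le Kt$, and $\ln(1/p_*)$ is integrable.

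We have $g_Z\ge1$, $g_Z\ge Wp_*-\|\zeta\|_1$ and $\|g\|_1\le W+\|\zeta\|_1$. Together these give
$$0\le-\ln\hat p_{n,Z}(X)\le\ln\frac{2(1+\|\zeta\|_1)}{p_*}.$$
By (5), the losses are uniformly integrable. They converge in probability to $-\ln p_Z(X)$, so $\mathbb E\mathcal R_n\to0$.

In both cases $\mathcal R_n$ is a non-negative supermartingale whose mean tends to zero. It therefore tends to zero almost surely. ∎

## C. Non-Asymptotic Analysis

Let $J$ be the number of completed blocks. By Theorem 3.4, it suffices to bound the expected regret at the end of block $J$. We write $\hat p$ for the estimate at that time.

### C.1 Proof of Theorem 3.6

If $J=0$, then $n\epsilon$ is bounded and the claim is trivial. Let $J\ge1$.

Assumption 1 gives $\|p_j(x)-p(x)\|_1\le L/\tau_j$ for almost every $x$. So the sum in (6) is at most $L\sum_j\sigma_j\le2L$. By Assumption 2, (7) applies with $\theta=\theta_0$. Put $r=1/\omega_J$ and $q=\alpha+2$. Since $M_J\ge\omega_J$, (5)–(7) give
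$$\mathbb E\|\hat p(x)-p(x)\|_1^q\le Cr^q+2^qe^{-\theta_0M_J/8}\le C'r^q.$$

A wrong decision at $x$ requires $\|h\|_\infty\|\hat p(x)-p(x)\|_1\ge|s^*(x)|$. By Lemma A.1 and Markov's inequality, the expected regret is at most
$$\mathbb E_X\big[|s^*|\min\{1,C(r/|s^*|)^q\}\big].$$
Split this into the regions $0<|s^*|\le r$ and $2^{i-1}r<|s^*|\le2^ir$ for $i\ge1$. Assumption 3 bounds the total by
$$Cr^{1+\alpha}\sum_{i\ge0}2^{i(1+\alpha-q)}\le2Cr^{1+\alpha}.$$

Block $J+1$ is incomplete, so
$$n<\sum_{j\le J+1}2^{jd}M_j\le C\tau_J^{d/\nu}(\tau_J^2+\tau_J/\epsilon).$$
This gives $1/\tau_J\le Cr_n$. Block $J$ is complete, so $2^J\le n$ and $M_J\le n$. Hence $r=J^2B_J/\tau_J\le Cr_n\ln^4n$. ∎

### C.2 Proof of Theorem 3.7

**The schedule.** Put
$$\tau_j=2^{j(j+1)/2},\qquad D_j=\big(4^j(j!)^2\tau_j\big)^{K-1},\qquad n_j=D_jM_j\tau_j.$$
Before block $j$, train the base estimator on $n_j$ separate records. Let $\tilde q_j$ be the first $K-1$ coordinates of its output, and let $p^\circ$ be those of $p$.

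Let $Q_j$ round each coordinate towards zero onto the grid
$$\big(\{0\}\cup\{\pm\tau_j^{-1}(1+2^{-j})^i:i\ge0\}\big)\cap[-1,1].$$
The grid has at most $3+j(j+1)2^j\le4j^22^j$ points. For $|t|\le1$, the rounding error satisfies $|t-Q_j(t)|\le2^{-j}|t|+1/\tau_j$. Define
$$q_0=0,\qquad q_j=q_{j-1}+Q_j(\tilde q_j-q_{j-1}).$$
Rounding towards zero keeps $q_j$ in $[0,1]^{K-1}$.

Let $\mathcal C_j$ consist of the level sets of $(q_1,\dots,q_j)$. These partitions are nested and $|\mathcal C_j|\le D_j$. Monotonicity follows from section B.3.

**Approximation error.** Let $v_j=\mathbb E\|q_j(X)-p^\circ(X)\|_\infty\le1$. The rounding bound and the triangle inequality give
$$v_j\le2e(n_j)+2^{-j}v_{j-1}+1/\tau_j.\tag{8}$$
Since $q_j$ is constant on cells of $\mathcal C_j$, Jensen's inequality gives $\mathbb E\|p_j(X)-p(X)\|_1\le4Kv_j$.

Cells with $n_J\,\mathbb P(X\in C)<M_J$ have total probability at most $1/\tau_J$. On the others, (7) holds with $\theta=1$. By (5) and (6),
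$$\mathbb E\|\hat p(X)-p(X)\|_1\le\frac C{\omega_J}\Big(1+\sum_{j\le J}\omega_jv_j\Big)+\frac2{\tau_J}+2e^{-M_J/8}.\tag{9}$$
For fixed $\epsilon$, we have $\omega_j\asymp\tau_j/j^6$. Thus $\omega_j=\tau_j^{1-o(1)}$ and $\sum_{j\le J}\omega_j=O(\omega_J)$.

**Conclusion.** If $e(m)\to0$, then $v_j\to0$ by (8), and so (9) tends to zero. Lemma A.2 gives (i).

For (ii), multiply (8) by $\tau_j=2^j\tau_{j-1}$ and sum. Since $n_i\ge\tau_i^{K+2}$,
$$\tau_jv_j\le1+j+2\sum_{i\le j}\tau_ie(n_i)\le Cj\,\tau_j^{\max\{0,\,1-\rho(K+2)\}}.$$
So (9) is at most $\tau_J^{-\min\{1,\,\rho(K+2)\}+o(1)}$. Finally,
$$n\le2\sum_{j\le J+1}n_j=\tau_J^{K+2+o(1)},$$
and Lemma A.2 gives (ii). ∎

## D. Fairness under Differential Privacy

### D.1 Proof of Theorem 4.1

With fixed partitions, the features alone determine where each record is stored. Changing one outcome affects at most one counter, in which one count rises by one and another falls by one.

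By (1), the interior density changes by a factor of at most $(1+a/3)/(1-a/3)$. By (3), the density on each face changes by a factor of at most $1/(1-a/3)$. The normaliser $\kappa$ does not depend on the data. Both factors are at most $e^\epsilon$, because $a\le\epsilon\le1$.

The released function is a post-processing of independent draws from the counters, so it is $\epsilon$-differentially private. When releases occur at block ends and completed draws are kept, each counter is sampled only once after it receives data. The same bound then covers the whole sequence.

In Theorem 3.7, a record is used either by a counter or by one run of the base estimator. In the first case, condition on the partitions and argue as above. In the second, the output is a post-processing of that private run, given the other records. ∎

### D.2 Proof of Theorem 4.2

**The distributions.** Let $\delta=2^{-j}$ and $r=\delta^\nu\min\{L/4,\ \overline c/2,\ (1-\overline c)/2\}$. Let $Q$ be the largest cube $[0,2^{-i})^d$, $i\ge0$, whose volume is at most $C_0(|\lambda|r)^\alpha$. Then $|Q|\asymp r^\alpha$. Since $\alpha\nu<d$, its side is at least $2\delta$ when $j$ is large.

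Call a dyadic cube of side $\delta$ in $Q$ *active* if all its integer indices are even. Give $X$ density $2^d$ on the active cubes, $0$ on the rest of $Q$, and $1$ outside $Q$. Each active cube has probability $w=(2\delta)^d$, and Assumption 2 holds with $\theta_0=1$.

Let $Y$ be independent of $(X,\overline Y)$, with $\mathbb P(Y=1)=c$. Given signs $\xi_l$, let $\mathbb P(\overline Y=1\mid X)$ equal $\overline c+\xi_lr$ on active cube $l$ and $\overline c$ elsewhere.

Each active cube is at distance at least $\delta$ from the rest of the support, so Assumption 1 holds. Under either criterion, $s^*=-\lambda\xi_lr$ on active cube $l$ and $s^*=0$ elsewhere. The choice of $Q$ gives Assumption 3.

**Testing one sign.** Flipping one sign gives a Kullback–Leibler divergence of at most $Cnwr^2$ between the two sample laws.

The two samples can also be coupled so that all features and labels agree, and the number $H$ of differing attributes has mean $2nwr$. Given such a pair, group privacy bounds the total variation distance between the outputs by $1-e^{-\epsilon H}\le\epsilon H$. Together with Pinsker's inequality, this bounds the distance between the output laws by
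$$\min\big\{\sqrt{Cnwr^2},\ 2n\epsilon wr\big\}.$$

Choose the least $j$ for which this is at most $1/2$. Then $r\asymp r_n$, and $j$ is large when $n\epsilon$ is large.

Now draw the signs uniformly. At every point of every active cube, the learner disagrees with $f^*$ with probability at least $1/4$. By Lemma A.1, its average regret is at least $|Q|\,|\lambda|\,r/4\asymp r_n^{1+\alpha}$. Some choice of signs attains at least this average. ∎
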